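# Minimizing Conditional Mutual Information over a Latent Reward: An Approximation Scheme and a Quasi-Polynomial Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Interaction-Grounded Learning (IGL)*, an agent has to infer its reward from feedback. Hu, Farnia and Leung proposed to do so by minimizing the conditional mutual information between the feedback and the context-action pair, given the decoded reward. This problem is non-convex, and their method has no global guarantee. We study it on finite alphabets and without regularization, for decoders that read the context, action and feedback and output one of $k$ values. In this form it is equivalent to rank-$k$ nonnegative matrix factorization under the Kullback–Leibler divergence.

We give a randomized algorithm that attains the value $(1+\epsilon)\mathrm{OPT}+\delta$ on every joint distribution. For fixed $k$ and $\epsilon$, its running time is the size of the probability table times $\exp(O(\log^{k+1}(1/\delta)))$. Under the randomized Exponential Time Hypothesis, and for a small constant $\epsilon$, the exponent $k+1$ cannot be lowered below $\lfloor (k-5)/2\rfloor$. Polynomial dependence on $1/\delta$ is thus impossible for $k\ge9$; for binary rewards it remains open. For informative feedback and an exploratory behavior policy of low return, the algorithm also yields a policy guarantee under small violations of conditional independence.

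## 1 Introduction

A brain-computer interface or a recommender system is rarely told its reward. It receives a neural recording or a pattern of clicks, and the reward has to be inferred. *Interaction-Grounded Learning (IGL)* (Xie et al., 2021) models this situation. The agent sees a context $X$, takes an action $A$ and observes feedback $Y$, while the reward $R$ stays hidden. The original analysis rests on the following condition.

**Assumption 1.1 (Full conditional independence).** Given $R$, the feedback $Y$ is independent of $(X,A)$.

Noise that depends on the context or the action breaks this assumption. Hu et al. (2024) measure the violation by conditional mutual information (CMI). Their method, VI-IGL, searches for a randomized *reward decoder* $\psi$, with output $R_\psi$, that solves
$$\min_\psi\ \big\{I(Y;X,A\mid R_\psi)-\beta\, I(X,A;R_\psi)\big\}.\tag{1}$$
Their statistical analysis concerns a global minimizer of the empirical objective, whereas their algorithm is gradient descent-ascent. They report large variation between runs and suggest joint training and initialization as causes. This leaves a basic question: *can the CMI be minimized globally, and at what cost?*

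We study this question for $\beta=0$ and for their most general decoders, which read $(X,A,Y)$. This class contains the posterior of the true reward. Its optimal value $\mathrm{OPT}$ is therefore at most the true violation $I(Y;X,A\mid R)$, however noisy the feedback is. Since that violation may be small or large, we seek a relative-error guarantee. We also allow $k\geq 2$ decoded values, because latent rewards with several states occur in applications (Maghakian et al., 2023).

The same problem is known elsewhere as nonnegative matrix factorization under the Kullback–Leibler divergence (KL-NMF), and as maximum likelihood for probabilistic latent semantic analysis (pLSA). Our contributions, all for finite alphabets, are as follows.

1. We give a randomized algorithm that attains $(1+\epsilon)\mathrm{OPT}+\delta$ on every input. For fixed $k$ and $\epsilon$, its time is linear in the probability table and $\exp(O(\log^{k+1}(1/\delta)))$ in the additive error. To our knowledge, it is the first worst-case approximation scheme for KL-NMF at any rank $k\ge2$.
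2. Under the randomized Exponential Time Hypothesis, we show that this exponent must grow linearly with $k$ when $\epsilon$ is a small constant. Quasi-polynomial time is then necessary for every $k\ge9$.
3. For binary rewards, we bound the suboptimality of the resulting policy by a multiple of the square root of the violation, plus sampling error. This requires informative feedback, a small violation, and an exploratory behavior policy of low return.

## 2 Related Work

**Interaction-Grounded Learning.** Xie et al. (2021) introduced IGL under Assumption 1.1. Later work lets the feedback depend on the action (Xie et al., 2022) or on the context (Maghakian et al., 2023; Zhang et al., 2024, 2026). These papers assume an exact conditional independence, and their theoretical guarantees use optimization oracles. Hu et al. (2024) introduced Objective (1). Kong and Schoenebeck (2018) had used related information objectives for co-training.

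**Nonnegative Factorization.** KL-NMF and pLSA were popularized by Lee and Seung (1999) and Hofmann (1999), and connected by Gaussier and Goutte (2005). Existing general-purpose algorithms guarantee at most convergence to stationary points (Hien and Gillis, 2021; Lesens et al., 2026). Arora et al. (2012a) solve *exact* factorization in polynomial time at fixed rank, and give an approximation in the Frobenius norm. Arora et al. (2012b) show that a related two-topic likelihood problem is NP-hard. Decoders that read only $Y$ lead to a different problem, KL clustering (Chaudhuri and McGregor, 2008; Ackermann et al., 2010; Cicalese and Laber, 2018), which we do not treat.

**Sampling and Low-Rank Approximation.** Relative-error schemes exist for entrywise $\ell_p$ losses (Ban et al., 2019) and for least squares with structured weights (Razenshteyn et al., 2016). The KL loss differs in two ways: it is unbounded near zero, and its curvature depends on the unknown solution. Our algorithm borrows exhaustive sampling (Arora et al., 1995), sensitivity sampling (Langberg and Schulman, 2010) and median-of-means tournaments (Lugosi and Mendelson, 2020). Our lower bound passes through weighted rank-one approximation, whose NP-hardness is due to Gillis and Glineur (2011). It uses masks built from equality tests, as also studied by Musco et al. (2021).

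## 3 Preliminaries

### 3.1 Interaction-Grounded Learning

Contexts are i.i.d., and a behavior policy $\pi_b$ selects the actions. Write $Z=(X,A)$, and let $P$ be the resulting law of $(Z,Y)$ on $\mathcal Z\times\mathcal Y$. Both sets are finite unless stated otherwise, and symbols of probability zero are discarded. The mean reward is $\mu(z)$, and $V(\pi)$ is the return of a policy $\pi$.

A $k$-state decoder $\psi$ maps each $(z,y)$ to a distribution on $[k]$, from which $R_\psi$ is drawn. We define
$$\mathrm{OPT}_k(P):=\min_\psi I(Y;Z\mid R_\psi).$$

### 3.2 Divergences and Running Time

For $p,q\ge0$, let
$$d(p,q):=p\log\frac pq-p+q,\qquad h(p,q):=(\sqrt p-\sqrt q)^2 .$$
We use the standard bounds
$$h\le d,\qquad \frac{(p-q)^2}{2\max\{p,q\}}\le d(p,q)\le\frac{(p-q)^2}{2\min\{p,q\}}.\tag{2}$$
For nonnegative matrices, $D(P\|Q)$ is the entrywise sum of $d$. The symbols $\mathbb E_z$ and $\mathbb E_y$ denote independent expectations under the two marginals of $P$. The density ratio $w(z,y):=P(z,y)/(P(z)P(y))$ satisfies $\mathbb E_zw=\mathbb E_yw=1$.

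Upper bounds count arithmetic operations, comparisons, logarithms and random draws. Lower bounds concern rational inputs written in binary. The *randomized Exponential Time Hypothesis (rETH)* says that no bounded-error algorithm decides 3-SAT with $n_0$ clauses in time $2^{o(n_0)}$ (Impagliazzo et al., 2001).

## 4 The Complexity of Information-Based Reward Decoding

We first state the algorithmic result and the lower bound. Sections 4.1 and 4.2 then explain the main steps. The proofs are in Appendices A–D.

**Theorem 4.1 (Approximation scheme).** *Let $k\ge2$ and $\epsilon,\delta\in(0,1]$. Given any $P$, Algorithm 1 with additive parameter $\delta/4$ returns, with probability at least $0.99$, a $k$-state decoder satisfying*
$$I(Y;Z\mid R_\psi)\le(1+\epsilon)\,\mathrm{OPT}_k(P)+\delta.\tag{3}$$
*It uses at most*
$$|\mathcal Z||\mathcal Y|\cdot\exp\!\big(c(k,\epsilon)\log^{k+1}(2/\delta)\big)$$
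*operations, where $c(k,\epsilon)=(k/\epsilon)^{O(k+1/\epsilon)}$.*

**Theorem 4.2 (Lower bound).** *There is an absolute constant $\epsilon_0>0$ such that the following hold for every fixed $k\ge7$.*

1. *Under rETH, for any $\alpha<\lfloor(k-5)/2\rfloor$, no algorithm achieves (3) with $\epsilon=\epsilon_0$ in time $\mathrm{poly}(\text{input length})\cdot\exp(\log^\alpha(2/\delta))$.*
2. *Approximating $\mathrm{OPT}_k(P)$ within a factor $1+\epsilon_0$ is NP-hard.*

Thus, under rETH and for small constant $\epsilon$, the best exponent of $\log(1/\delta)$ is $\Theta(k)$. For count data, the additive error can be removed.

**Corollary 4.3 (Count data).** *Let $P$ be the empirical distribution of $n\ge2$ samples, and suppose that $k=2$ or $\operatorname{rank}(P)>k$. For fixed $k$ and $\epsilon$, a $(1+\epsilon)$-approximate decoder can be found with probability $0.99$ in time $\exp(O(\log^{k+1}n))$. For $k\ge9$ and $\epsilon=\epsilon_0$, time $\mathrm{poly}(n)$ is impossible under rETH.*

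Continuous variables can be quantized. The price is the information lost in doing so.

**Corollary 4.4 (Continuous variables).** *Let $Z,Y$ take values in arbitrary spaces, with $I(Y;Z)<\infty$, and let $\mathrm{OPT}_k$ be the infimum over measurable decoders. Let $\bar Z,\bar Y$ be finite quantizations. Given their joint law, Theorem 4.1 yields a decoder with*
$$I(Y;Z\mid R_\psi)\le(1+\epsilon)\mathrm{OPT}_k+\delta+\big[I(Y;Z)-I(\bar Y;\bar Z)\big].$$

### 4.1 From Decoders to Factorizations

For $u:\mathcal Z\to\mathbb R_+^k$ and $v:\mathcal Y\to\mathbb R_+^k$, define
$$\mathcal L(u,v):=\mathbb E_z\mathbb E_y\,d\big(w(z,y),\langle u(z),v(y)\rangle\big).$$
This equals $D(P\|Q)$ for $Q(z,y)=P(z)P(y)\langle u(z),v(y)\rangle$, a general matrix of nonnegative rank at most $k$. The next fact is the classical lifting behind the EM algorithm (see Finesso and Spreij, 2006).

**Proposition 4.5.** *We have $\mathrm{OPT}_k(P)=\min_{u,v}\mathcal L(u,v)$. Moreover, the decoder $\psi_j(z,y)\propto u_j(z)v_j(y)$ satisfies $I(Y;Z\mid R_\psi)\le\mathcal L(u,v)$.*

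With $T=\log\langle u,v\rangle$, we can write
$$\mathcal L(u,v)=I(Y;Z)-\big\{\mathbb E_P[T]-\mathbb E_z\mathbb E_y[e^T]+1\big\}.$$
The expression in braces is the variational bound of Nguyen et al. (2010). For $\beta=0$, the min-max problem of VI-IGL therefore reduces to one maximization over a restricted class of critics.

### 4.2 Why the Running Time Is Quasi-Polynomial

Suppose we knew $u$ on a sample of rows. We could then try to fit each $v(y)$ from that sample. The information that row $z$ carries about $v(y)$ depends on the ratios between the coordinates of $u(z)$. At accuracy $\delta$, these ratios occupy $O(\log^{k-1}(1/\delta))$ dyadic cells. A few guessed rows per cell suffice, which gives the upper bound.

The lower bound shows that these cells can carry independent computational difficulty. We use the scale of a row as the address of a vertex in a graph. A background of low nonnegative rank is small where the row and column addresses match, and large elsewhere. It thereby masks all other entries. One further component must then solve a Max-Cut instance with about $\log^{\lfloor(k-5)/2\rfloor}(1/\delta)$ vertices.

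## 5 The Approximation Algorithm

### 5.1 Clipped Losses and Sketches

Throughout this section, set
$$\eta=\frac{\epsilon}{100},\qquad \Lambda=1+\frac1\eta\log\frac{2k}{\eta^2},\qquad C=e^\Lambda,$$
$$\theta=\lceil 4k/\delta\rceil^{-2},\qquad \Gamma=\{\theta,2\theta,\dots,1/\theta\}^k .$$
A small sample cannot see the rare entries at which $w$ is far larger than its fit. We therefore split $d=\ell+t$ into a convex *clipped loss* and a *tail*, where
$$\ell(p,q):=\begin{cases}d(p,q),&p\le Cq,\\ \Lambda p-(C-1)q,&p>Cq.\end{cases}$$

The clipped loss is estimated by sampling, with the parameters
$$G=\lceil4\log_2(1/\theta)+2\rceil^{k-1},\quad \bar M=2kG+1,\quad M=\lfloor k/(\theta^2\delta)\rfloor+1,\quad B=\Lambda+3k\theta^{-2}.$$
Let $s_1=\lceil64C\bar M/\eta^2\rceil$, and let $s_2$ be the least odd integer that is at least $8\log(2B|\Gamma|^2/\delta)$.

A *row sketch* consists of $s_2$ blocks of $s_1$ independent triples $(z,g,m)$. In each triple, $z\sim P_Z$, $g$ is uniform on $\Gamma$, and $m$ is uniform on $\{1,\dots,M,\infty\}$, all independently. The entries $g$ and $m$ are guesses for the factor and the importance weight of row $z$. For $b,b'\in\Gamma$, let $S_y(b,b')$ be the median, over blocks, of the block average of
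$$\frac{\bar M}{m}\Big[\ell\big(w(z,y),\langle g,b\rangle\big)-\ell\big(w(z,y),\langle g,b'\rangle\big)\Big].\tag{4}$$
A *column sketch* $S'_z$ is defined in the same way with $z$ and $y$ exchanged. Finally, put $p_0=\frac12(2M^2|\Gamma|)^{-s_1s_2}$.

### 5.2 Algorithm Description

**Algorithm 1.** Repeat Steps 1–4 independently $\lceil5/p_0^2\rceil$ times. Keep the pair $(\hat u,\hat v)$ with the smallest $\mathcal L$, and output its decoder from Proposition 4.5.

1. **Fit the columns.** Draw a row sketch. Set $\tilde v(y)\in\arg\min_{b\in\Gamma}\max_{b'\in\Gamma}S_y(b,b')$.
2. **Fit the rows.** Draw a column sketch. Set $\tilde u(z)\in\arg\min_{b\in\Gamma}\max_{b'\in\Gamma}S'_z(b,b')$.
3. **Cover the tails.** For each $y$ and $b\in\Gamma$, compute
$$K_y(b)=\delta+\mathbb E_z\ell\big(w(z,y),\langle\tilde u(z),b\rangle\big),\qquad r_y=K_y(\tilde v(y)),$$
$$\sigma_y(b)=\max\{S_y(b,\tilde v(y)),0\}+K_y(b),\qquad\lambda_y(b)=\min\{1,r_y/\sigma_y(b)\}.$$
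For each $j\in[k]$, choose $b^j\in\arg\max_{b\in\Gamma}\lambda_y(b)\,b_j$. Set
$$\hat v(y)=\tilde v(y)+\frac\eta k\sum_{j=1}^k\lambda_y(b^j)\big(b^j-\tilde v(y)\big).$$
4. **Refit the rows.** For each $z$, choose $\hat u(z)\in\{(1-\eta)g+\eta\tilde u(z):g\in\Gamma\}$ to minimize $\mathbb E_y\,d(w(z,y),\langle\hat u(z),\hat v(y)\rangle)$.

Step 3 is what controls the unbounded part of the loss. It raises each coordinate of $\tilde v(y)$ as far as a small fraction of that column's residual $r_y$ can pay for. The result is large enough, in every coordinate, to cover the rare entries almost as well as the unknown optimum does.

## 6 From Decoders to Policies

Let the reward be binary, with $0<V(\pi_b)<1$ and $\pi_b(a\mid x)\ge1/\kappa$ for all $x,a$. Let $\mathsf Q_r$ be the law of $Y$ given $R=r$ under $\pi_b$, and assume $\Delta:=\mathrm{TV}(\mathsf Q_0,\mathsf Q_1)>0$. Write $V_{\max}$ and $V_{\min}$ for the largest and smallest returns of any policy.

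Given $n$ samples with empirical law $\hat P$, apply Theorem 4.1 with $k=2$, $\epsilon=1$ and $\delta=1/n$. Label the two states $0$ and $1$. Let $\nu(z)$ be the decoded probability of state $1$ given $z$ under $\hat P$, with $\nu(z)=0$ for unseen $z$. Let $\pi_+$ and $\pi_-$ be greedy for $\nu$ and $-\nu$, and put
$$\hat V(\pi)=\sum_{x,a}\hat P(x)\pi(a\mid x)\nu(x,a),\qquad \hat V_b=\mathbb E_{\hat P}[\nu].$$
Return $\hat\pi=\pi_+$ if $\hat V(\pi_+)+\hat V(\pi_-)\ge2\hat V_b$, and $\hat\pi=\pi_-$ otherwise.

**Theorem 6.1 (Policy guarantee).** *In this setting, define*
$$\mathcal E=\frac\kappa\Delta\sqrt{I(Y;Z\mid R)+\frac{|\mathcal Z||\mathcal Y|}{n}}.$$
*There is an absolute constant $c$ such that, if $V_{\max}+V_{\min}-2V(\pi_b)>c\,\mathcal E$, then $V_{\max}-V(\hat\pi)\le c\,\mathcal E$ with probability at least $0.9$.*

The hypothesis says that $\pi_b$ is closer to the worst policy than to the best. It distinguishes the reward from its complement, as the low-return condition of Xie et al. (2021) does. The reward need not be decodable from $Y$ without error. We do not claim that the rate is optimal. The proof is in Appendix E.

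## 7 Conclusion

The unregularized CMI objective can be approximated globally on every finite distribution. Under rETH, the cost of doing so is quasi-polynomial in $1/\delta$, with an exponent linear in the number of latent states.

Several limitations remain. The lower bound excludes polynomial dependence on $1/\delta$ only for $k\ge9$. We have not settled the range $2\le k\le8$, which includes binary rewards. We also do not treat $\beta>0$ or restricted decoder classes. Finally, the constant $c(k,\epsilon)$ is far too large for practical use, and our results say nothing about the convergence of gradient methods.

## Appendix A. Proof of Proposition 4.5: From Decoders to Factorizations

Given $\psi$, let $P_j(z,y)=P(z,y)\psi_j(z,y)$, with total mass $\pi_j$. Let $P_j^\otimes$ be the product of its row and column sums divided by $\pi_j$, or zero if $\pi_j=0$. By definition,
$$I(Y;Z\mid R_\psi)=\sum_jD(P_j\|P_j^\otimes).$$
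The matrices $P_j$ and $P_j^\otimes$ have the same marginals. Hence every nonnegative rank-one $Q_j$ satisfies
$$D(P_j\|Q_j)=D(P_j\|P_j^\otimes)+D(P_j^\otimes\|Q_j)\ge D(P_j\|P_j^\otimes).$$
The log-sum inequality gives
$$D\Big(P\,\Big\|\sum_jQ_j\Big)\le\sum_jD(P_j\|Q_j),\tag{5}$$
with equality when $\psi_j\propto Q_j$.

Taking $Q_j=P_j^\otimes$ shows $\min\mathcal L\le\mathrm{OPT}_k(P)$. Taking $Q_j=P(z)P(y)u_j(z)v_j(y)$ and $\psi_j\propto Q_j$ shows $I(Y;Z\mid R_\psi)\le\mathcal L(u,v)$. ∎

## Appendix B. Proof of Theorem 4.1: The Approximation Scheme

We show that Algorithm 1 with parameter $\delta$ attains $(1+\epsilon)\mathrm{OPT}_k(P)+4\delta$.

**Lemma B.1 (The clipped loss).** *For $p\ge0$ and $q,q'>0$:*

- *(a) $\ell(p,\cdot)$ is convex, $h\le\ell\le d$, and $\ell(p,q)\le\Lambda p+q$.*
- *(b) If $0\le x\le\Lambda$ and $p\ge e^xq$, then $\ell(p,q)\ge(x-1)p$.*
- *(c) $(\ell(p,q)-\ell(p,q'))^2\le8C\,h(q,q')\,(\ell(p,q)+\ell(p,q'))$.*
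- *(d) If $q'\ge\rho q$ with $0<\rho\le1$, then $t(p,q')\le t(p,q)+p\log(1/\rho)\,\mathbf 1[p>Cq']$.*

*Proof.* On $q<p/C$, the function $\ell(p,\cdot)$ is the tangent to $d(p,\cdot)$ at $p/C$. So it is convex and at most $d$. Its derivative is $1-r$, where $r=\min\{p/q,C\}$.

In particular, it decreases on $q\le p$. This gives (b), since $d(p,pe^{-x})\ge(x-1)p$. For $p>Cq$, part (b) gives $\ell\ge p\ge h$. The rest of (a) follows from (2) and the definition.

For (c), the derivative of $\sqrt\ell$ with respect to $\sqrt q$ has absolute value
$$\frac{\sqrt q\,|1-\sqrt r|\,(1+\sqrt r)}{\sqrt\ell}\le\frac{2\sqrt C\sqrt{h(p,q)}}{\sqrt\ell}\le2\sqrt C$$
whenever $q\ne p$. Thus $(\sqrt{\ell(p,q)}-\sqrt{\ell(p,q')})^2\le4C\,h(q,q')$. Multiplying by $(\sqrt{\ell(p,q)}+\sqrt{\ell(p,q')})^2$ gives (c).

For (d), note that $t\ge0$, that $t(p,q')=0$ when $p\le Cq'$, and that $-q\,\partial_qt=\max\{p-Cq,0\}\in[0,p]$. ∎

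**Lemma B.2 (Discretization).** *There are $\Gamma$-valued maps $u^*,v^*$ with $\mathcal L(u^*,v^*)\le\mathrm{OPT}_k(P)+\delta$.*

*Proof.* Take an optimal decoder and set
$$u_j(z)=\frac{\Pr(R_\psi=j\mid z)}{\max\{\pi_j,\sqrt\theta\}},\qquad v_j(y)=\Pr(R_\psi=j\mid y).$$
This replaces $P_j^\otimes$ by $\min\{1,\pi_j/\sqrt\theta\}P_j^\otimes$. If $\pi_j<\sqrt\theta$, the $j$th term on the right of (5) grows by at most $\pi_j\log(\sqrt\theta/\pi_j)\le\sqrt\theta$. Otherwise it is unchanged.

Now $u_j\le\theta^{-1/2}$ and $v_j\le1$. Round every coordinate up to a positive multiple of $\theta$. Each inner product grows by at most $3k\sqrt\theta$. Since $\partial_qd\le1$, the total increase in cost is at most $4k\sqrt\theta\le\delta$. ∎

For a map $u:\mathcal Z\to\Gamma$, define
$$L_y(b):=\delta+\mathbb E_z\,\ell\big(w(z,y),\langle u(z),b\rangle\big).$$
By Lemma B.1(a), $L_y(b)\le B$ for $b\in\Gamma$. Call a row sketch *accurate at $y$* if
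$$|S_y(b,b')-L_y(b)+L_y(b')|\le\eta\,(L_y(b)+L_y(b'))\quad\text{for all }b,b'\in\Gamma.\tag{6}$$

**Lemma B.3 (Sketches).** *Fix any $u:\mathcal Z\to\Gamma$. With probability at least $p_0$, a row sketch is accurate outside a set of columns of $P_Y$-mass at most $\delta/B$. At every accurate column, Step 1 returns a vector with $L_y(\tilde v(y))\le(1+5\eta)\min_{b\in\Gamma}L_y(b)$.*

*Proof.* **Total sensitivity.** Let $h_z(b,b')=h(\langle u(z),b\rangle,\langle u(z),b'\rangle)$, and define
$$\varsigma(z)=\max_{b,b'\in\Gamma}\frac{h_z(b,b')}{\delta+\mathbb E_{z'}h_{z'}(b,b')}\le\frac k{\theta^2\delta}.$$
Group the rows by the integers $e_j=\lfloor\log_2(u_j(z)/u_1(z))\rfloor$, $j\in[k]$. There are at most $G$ groups. Fix a group $\mathcal I$, and put $f=(2^{e_j})_j$ and $\phi(z)=u(z)/\sqrt{u_1(z)}$. On this group, $u_1(z)f\le u(z)\le2u_1(z)f$. Therefore $h_z(b,b')$ lies between one half and one times
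$$\frac{\langle\phi(z),b-b'\rangle^2}{\big(\sqrt{\langle f,b\rangle}+\sqrt{\langle f,b'\rangle}\big)^2}.$$

Let $\Sigma=\mathbb E_z[\phi\phi^\top\mathbf 1_{\mathcal I}]$, with pseudoinverse $\Sigma^+$. For $z\in\mathcal I$, Cauchy–Schwarz gives $\langle\phi(z),x\rangle^2\le\phi(z)^\top\Sigma^+\phi(z)\cdot x^\top\Sigma x$ for all $x$. Hence $\varsigma(z)\le2\phi(z)^\top\Sigma^+\phi(z)$, and so $\mathbb E_z[\varsigma\mathbf 1_{\mathcal I}]\le2\operatorname{rank}\Sigma\le2k$. It follows that $m(z):=\lfloor\varsigma(z)\rfloor+1$ satisfies $m(z)\le M$ and $\mathbb E_zm(z)\le\bar M$.

**An ideal sketch.** Suppose each triple equals $(z,u(z),m(z))$ with probability $P(z)m(z)/\bar M$. With the remaining probability, let it be $(z,u(z),\infty)$ with $z\sim P_Z$. Then (4) has mean $L_y(b)-L_y(b')$.

By Lemma B.1(c) and $m\ge\varsigma$, its second moment is at most
$$8C\bar M\,\big(\delta+\mathbb E_zh_z(b,b')\big)\big(L_y(b)+L_y(b')\big)\le16C\bar M\,\big(L_y(b)+L_y(b')\big)^2.$$
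The last step uses $h(q,q')\le2h(w,q)+2h(w,q')$ and $h\le\ell$.

By Chebyshev's inequality, a block average violates the bound in (6) with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-s_2/8}$. The expected mass of inaccurate columns is thus at most $|\Gamma|^2e^{-s_2/8}\le\delta/(2B)$. By Markov's inequality, this mass is at most $\delta/B$ with probability at least $1/2$.

**The actual sketch.** The ideal probability of any triple is at most $M(M+1)|\Gamma|\le2M^2|\Gamma|$ times its actual probability. The same event therefore has actual probability at least $p_0$.

**Selection.** Let $b^\circ$ minimize $L_y$ on $\Gamma$. By (6), $\max_{b'}S_y(b^\circ,b')\le2\eta L_y(b^\circ)$. Hence
$$(1-\eta)L_y(\tilde v(y))-(1+\eta)L_y(b^\circ)\le S_y(\tilde v(y),b^\circ)\le2\eta L_y(b^\circ).$$
Finally, $(1+3\eta)/(1-\eta)\le1+5\eta$. ∎

*Proof of Theorem 4.1.* From now on, $L_y$ refers to $u=u^*$. Put
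$$D_y:=\delta+\mathbb E_z\,d\big(w(z,y),\langle u^*(z),v^*(y)\rangle\big),\qquad W:=\mathbb E_yD_y .$$
Then $\delta\le W\le\mathrm{OPT}_k(P)+2\delta$ and $L_y(v^*(y))\le D_y$.

**Step 1. The two sketches.** Suppose the row sketch has the property in Lemma B.3. Then
$$\mathbb E_yL_y(\tilde v(y))\le2W+\delta\le3W.$$

Next apply Lemma B.3 with rows and columns exchanged. As the sampled space, use $\mathcal Y\times\{0,1\}$ with a uniform second coordinate. As the map, use $(y,0)\mapsto v^*(y)$ and $(y,1)\mapsto\tilde v(y)$. The extra coordinate does not affect the law of the column sketch. The corresponding loss is
$$L'_z(g)=\delta+\tfrac12\mathbb E_y\big[\ell(w,\langle g,v^*(y)\rangle)+\ell(w,\langle g,\tilde v(y)\rangle)\big].$$
We have $\mathbb E_zL'_z(u^*(z))\le2W$. With conditional probability at least $p_0$, therefore, $\mathbb E_zL'_z(\tilde u(z))\le4W+\delta\le5W$. Equivalently, $\mathbb E_y[K_y(v^*(y))+r_y]\le10W$.

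Assume both sketches succeed, which happens with probability at least $p_0^2$. Then
$$T_y:=D_y+K_y(v^*(y))+r_y\quad\text{satisfies}\quad\mathbb E_yT_y\le11W.\tag{7}$$

Step 4 of the algorithm does at least as well as the choice $g=u^*(z)$. So it suffices to compare
$$\hat q=\langle(1-\eta)u^*+\eta\tilde u,\hat v\rangle\qquad\text{with}\qquad q^*=\langle u^*,v^*\rangle.$$
In Steps 2 and 3 we fix an accurate column $y$ and drop it from the notation.

**Step 2. The clipped loss.** Write $\tilde L=L(\tilde v)$, so that $\tilde L\le(1+5\eta)L(v^*)$. Inequality (6) implies
$$L(b)\le2\sigma(b)+2\tilde L\ \ \text{for all }b\in\Gamma,\qquad\sigma(v^*)\le2L(v^*)+K(v^*)\le2T.\tag{8}$$
The vector $\hat v$ is a convex combination of $\tilde v,b^1,\dots,b^k$. Also, $\lambda(b)K(b)\le\lambda(b)\sigma(b)\le r$. The formulas for $L$ and $K$ define convex functions of $b$, so
$$L(\hat v)\le(1+\eta)\tilde L+2\eta r,\qquad K(\hat v)\le(1+\eta)r.$$
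Using convexity again,
$$\delta+\mathbb E_z\ell(w,\hat q)\le(1-\eta)L(\hat v)+\eta K(\hat v)\le\tilde L+4\eta r\le L(v^*)+5\eta T.\tag{9}$$
In particular, $\mathbb E_z\ell(w,\hat q)\le2T$.

**Step 3. The tail.** Let $\mathsf m=\mathbb E_z[w\,\mathbf 1[w>C\hat q]]$. We bound $\mathsf m$ in two ways. First, Lemma B.1(b) gives $\mathsf m\le2T/(\Lambda-1)$.

Second, $\hat v\ge(1-\eta)\tilde v$, so $\hat q\ge\frac\eta2\langle\tilde u,\tilde v\rangle$. Since $C\eta/2\ge e^2$, the inequality $w>C\hat q$ implies $w\ge e^2\langle\tilde u,\tilde v\rangle$. Lemma B.1(b) then gives $\mathsf m\le r$.

The choice of $b^j$ ensures
$$\hat v_j\ge\frac\eta k\lambda(b^j)b^j_j\ge\frac\eta k\lambda(v^*)v_j^*\qquad\text{for every }j.$$
Hence $\hat q\ge\frac{\eta\lambda(v^*)}{2k}q^*$. Moreover, $\log x\le x$ gives $\log(1/\lambda(v^*))\le\log(1/\eta)+\eta\sigma(v^*)/r$. By Lemma B.1(d), inequality (8) and the choice of $\Lambda$,
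$$\mathbb E_z\big[t(w,\hat q)-t(w,q^*)\big]\le\mathsf m\log\frac{2k}{\eta^2}+\frac{\mathsf m}{r}\,\eta\,\sigma(v^*)\le4\eta T.\tag{10}$$

**Step 4. Summing over columns.** By (9) and (10), an accurate column has excess loss
$$\mathbb E_z[d(w,\hat q)-d(w,q^*)]\le9\eta T_y.$$
At any column, both $\hat q$ and $q^*$ lie in $[k\theta^2,k\theta^{-2}]$. The excess loss is therefore at most $\log\theta^{-4}+k\theta^{-2}\le B$. So the inaccurate columns contribute at most $\delta$ in total. By (7),
$$\mathcal L(\hat u,\hat v)\le\mathcal L(u^*,v^*)+99\eta W+\delta=(1+99\eta)W\le(1+\epsilon)\mathrm{OPT}_k(P)+4\delta.$$

Some trial succeeds with probability at least $1-e^{-5}>0.99$. Proposition 4.5 converts the best pair into a decoder.

Each trial takes $|\mathcal Z||\mathcal Y|\,\mathrm{poly}(|\Gamma|,s_1s_2)$ operations. The quantities $s_2$, $\log M$ and $\log|\Gamma|$ are $O(k\log(k/(\epsilon\delta)))$. Also,
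$$s_1\le(k/\epsilon)^{O(k+1/\epsilon)}\log^{k-1}(2/\delta).$$
Hence $\log(1/p_0)\le c(k,\epsilon)\log^{k+1}(2/\delta)$, which gives the stated running time. ∎

## Appendix C. Proof of Theorem 4.2: The Lower Bound

Notation in this appendix is local, and asymptotics are for $N\to\infty$ with $k$ fixed.

We use the following consequence of the quasi-linear PCP theorem (Dinur, 2007) and the linear-size reductions to bounded-degree Max-Cut (Papadimitriou and Yannakakis, 1991). There are constants $\mathsf b,\gamma>0$ and a polynomial-time reduction that maps a 3-CNF formula with $n_0$ clauses to a graph and a number $c\geq0$. The graph has $N\le n_0\,\mathrm{polylog}(n_0)$ vertices, edge set $E$ and maximum degree at most $\mathsf b$. Its maximum cut $\mathrm{mc}$ is at least $c$ if the formula is satisfiable, and at most $c-\gamma N$ otherwise.

**Step 1. A masked rank-one problem.** Fix a rational $\omega\in(0,1]$ with $5\mathsf b^2\omega^2\le\gamma/2$. Create:

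- rows $(s,1)$ and $(s,2)$ and a column $(s,s)$ for each vertex $s$;
- a column $(s,t)$ for each edge, oriented arbitrarily.

Row $(s,j)$ is *incident* to column $(t_1,t_2)$ if $s=t_j$. Each column therefore has two incident rows. Define a target matrix $M$ whose two incident entries are $(2,2)$ in a vertex column and $(\omega,-\omega)$ in an edge column. All other entries are zero. Consider
$$\Phi(x,v)=\sum_zx_z^2+2\sum_yv_y^2+\sum_{z,y\text{ incident}}(M_{zy}-x_zv_y)^2 ,$$
and put $\Phi_0=6N+\omega^2(2|E|-\mathrm{mc})\le(6+\mathsf b)N$. We claim that
$$\Phi(x,v)\ge\Phi_0-\gamma\omega^2N/2\quad\text{for all real }x,v,\tag{11}$$
and that the value $\Phi_0$ is attained with all coordinates in $[-1,1]$.

Take a vertex whose two rows have values $p+q$ and $p-q$, and whose column has value $v$. Its terms sum to
$$6+2(pv-1)^2+2(p-v)^2+2q^2(1+v^2).$$
The minimum over $v$ of $(pv-1)^2+(p-v)^2$ is $(p^2-1)^2/(1+p^2)$, which is at least $(|p|-1)^2$. Let $\chi_s\in\{\pm1\}$ be the sign of $p$, and put $e_z=|x_z-\chi_s|$ for the two rows of $s$. The vertex then costs at least $6+e_{(s,1)}^2+e_{(s,2)}^2$. It costs exactly $6$ when all three values equal $\chi_s$.

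Take an edge column whose incident rows have values $x,x'$. The minimum of its terms over $v$ is
$$\omega^2\Big(2-\frac{(x-x')^2}{T}\Big),\qquad T=2+x^2+x'^2,$$
attained at $v=\omega(x-x')/T$. At $x,x'\in\{\pm1\}$, this equals $\omega^2(2-\mathbf 1[x\ne x'])$. The fraction is $3$-Lipschitz in each variable, because $|x|,|x'|,|x-x'|\le T/2$ and $(x-x')^2\le2T$.

A maximum cut therefore attains $\Phi_0$. In general,
$$\Phi\ge\Phi_0+\sum_z(e_z^2-3\mathsf b\omega^2e_z)\ge\Phi_0-5\mathsf b^2\omega^4N,$$
which proves (11).

**Step 2. A background that creates the mask.** Add a row $0$ and a column $0$. Extend $M$ by $M_{00}=1$ and zeros elsewhere. Let
$$m=\lfloor(k-5)/2\rfloor,\qquad K=N^2,\qquad\tau=K^{-2}.$$
Give the vertices distinct addresses $\lambda(s)\in\mathbb Z_{\ge0}^{m+1}$ with a common coordinate sum and entries $O(N^{1/m})$. For example, take $m$ digits in base $\lceil N^{1/m}\rceil$ and one balancing coordinate. If $s\ne t$, then $\lambda_i(s)\ge\lambda_i(t)+1$ for some $i$.

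Define $W=FG^\top$, where $F$ and $G$ have the following columns. Unspecified entries are zero.

- The first column of $F$ is $1/K$ on row $0$ and $1$ elsewhere. The first column of $G$ is all ones.
- The second column of $F$ is $1$ on row $0$. The second column of $G$ is $1/2$ at every $y\ne0$.
- For each $j\in\{1,2\}$ and $i\in[m+1]$, one column of $F$ is $K^{2\lambda_i(s)}$ on the rows $(s,j)$. The matching column of $G$ is $K^{-2\lambda_i(t_j)-1}$ at $y=(t_1,t_2)$.

This uses $2m+4\le k-1$ columns. Pad with zeros to exactly $k-1$. For $z,y\ne0$, we obtain
$$W_{00}=\frac1K,\qquad W_{0y}=\frac12+\frac1K,\qquad W_{z0}=1,$$
$$W_{zy}=1+\frac{m+1}K\ \text{ if }z,y\text{ are incident},\qquad W_{zy}\ge K\ \text{ otherwise}.$$
Call an entry *visible* if it is incident or lies in row or column $0$. There are $O(N)$ visible entries.

Let $\rho=K^{O(N^{1/m})}$ be the largest entry of $F$ and $G$, and put $S=(\rho K^4)^4$. The instance is $P=V/\|V\|_1$, where $\|\cdot\|_1$ is the entrywise norm and
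$$V=\begin{pmatrix}S^2I_{k-1}&SG^\top\\ SF&W+\tau M\end{pmatrix}\ge0.$$
By Proposition 4.5 and homogeneity, $\|V\|_1\mathrm{OPT}_k(P)$ is the minimum of $D(V\|Q)$ over matrices $Q$ of nonnegative rank at most $k$.

**Step 3. Completeness.** Take the solution $(x,v)$ attaining $\Phi_0$, and extend it by $x_0=v_0=1$. Let $Q$ be $V$ with $M$ replaced by $xv^\top$.

Without the term $\tau xv^\top$, this matrix equals $\binom{SI}{F}\binom{SI}{G}^{\!\top}$, a sum of $k-1$ nonnegative rank-one matrices. Let $fg^\top$ be the first of them, and pad $x,v$ with zeros. Then
$$fg^\top+\tau xv^\top=\tfrac12(f+\sqrt\tau x)(g+\sqrt\tau v)^\top+\tfrac12(f-\sqrt\tau x)(g-\sqrt\tau v)^\top.$$
All four vectors are nonnegative, since $\sqrt\tau=1/K$. So $Q$ has nonnegative rank at most $k$.

By (2), the visible entries cost $\frac{\tau^2}2(\Phi_0+o(N))$. The other entries cost $O(\tau^2N^2/K)=O(\tau^2)$ in total. Therefore
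$$\|V\|_1\,\mathrm{OPT}_k(P)\le\tfrac{\tau^2}2\big(\Phi_0+o(N)\big).\tag{12}$$

**Step 4. Soundness.** Let $Q\ge0$ have ordinary rank at most $k$. We may assume $D(V\|Q)\le(6+\mathsf b)N\tau^2\le1$, since otherwise (14) below is immediate. By $h\le d$, we have $|Q-V|\le2\sqrt V+1$ entrywise. In the block notation of $V$,
$$Q_{11}/S^2=I+O(1/S),\qquad Q_{21}/S=F+O(\sqrt{\rho/S}),\qquad Q_{12}/S=G^\top+O(\sqrt{\rho/S}).$$
So $Q_{11}$ is invertible, and entrywise
$$Q_{21}Q_{11}^{-1}Q_{12}=W+O(\rho^2/\sqrt S)=W+O(K^{-8}).$$
The Schur complement of $Q_{11}$ has rank at most one. Hence $Q_{22}=W+\tau X+O(K^{-8})$ for a real matrix $X$ of rank at most one.

On visible entries, $1/K\le W\le2$. There, $h\le d$ gives $|V-Q|=O(\tau\sqrt N)=o(1/K)$. Thus both $V$ and $Q$ equal $(1+o(1))W$ on these entries, and $|M-X|=O(\sqrt N)$. By (2),
$$D(V\|Q)\ge(1-o(1))\frac{\tau^2}2\sum_{\text{visible}}\frac{(M_{zy}-X_{zy})^2}{W_{zy}}-o(\tau^2).\tag{13}$$

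The entry $(0,0)$ forces $K(1-X_{00})^2=O(N)$, so $X_{00}=1+o(1)$. Write $X=xv^\top$ with $x_0=v_0=\sqrt{X_{00}}$. The remaining visible entries contribute $(1+o(1))\Phi(x,v)$ to the sum in (13). By (11),
$$D(V\|Q)\ge\tfrac{\tau^2}2\big(\Phi_0-\gamma\omega^2N/2-o(N)\big).\tag{14}$$

**Step 5. Conclusion.** Put $\Phi_c=6N+\omega^2(2|E|-c)\le(6+\mathsf b)N$. By (12) and (14), the quantity $2\tau^{-2}\|V\|_1\mathrm{OPT}_k(P)$ is

- at most $\Phi_c+o(N)$ if the formula is satisfiable;
- at least $\Phi_c+\gamma\omega^2N/2-o(N)$ otherwise.

Set $\epsilon_0=\gamma\omega^2/(4(6+\mathsf b))$ and $\delta=\tau^2/\|V\|_1$. Any guarantee of the form (3) with these parameters separates the two cases, since the CMI of the returned decoder can be evaluated to accuracy $\delta$ in polynomial time.

The construction takes polynomial time, which proves part 2. Moreover, $\log(1/\delta)=O(N^{1/m}\log N)$. An algorithm as in part 1 would therefore decide 3-SAT in time $\exp(N^{\alpha/m}\mathrm{polylog}\,N)=2^{o(n_0)}$. ∎

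## Appendix D. Proofs of Corollaries 4.3 and 4.4

*Count data.* If $k=2$ and $\operatorname{rank}(P)\le2$, an exact nonnegative factorization of rank at most two exists and can be computed in polynomial time (Cohen and Rothblum, 1993).

Otherwise, the integer matrix $nP$ has a nonzero minor of order $k+1$. Its $k+1$ largest singular values thus have product at least $1$, and each is at most $n$. So the $(k+1)$st singular value of $P$ is at least $n^{-k-1}$.

By Appendix A, the optimal $Q$ can be taken to be a probability matrix of rank at most $k$. Pinsker's inequality then gives $\mathrm{OPT}_k(P)\ge\frac12n^{-2k-2}$. Apply Theorem 4.1 with relative error $\epsilon/2$ and $\delta=\epsilon n^{-2k-2}/4$.

For the lower bound, the instances of Appendix C have rank greater than $k$, by (14). They are empirical distributions with $\log n=O(N^{1/m}\log N)$, and $m\ge2$ when $k\ge9$. Time $\mathrm{poly}(n)$ would therefore contradict rETH. ∎

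*Continuous variables.* By data processing, the optimum for $(\bar Z,\bar Y)$ is at most $\mathrm{OPT}_k$. For any finite-valued $U$,
$$I(Y;Z\mid U)=I(Y;Z)+H(U\mid Y)+H(U\mid Z)-H(U\mid Y,Z)-H(U).$$
Suppose $U$ is decoded from $(\bar Z,\bar Y)$. Replacing $(Z,Y)$ by $(\bar Z,\bar Y)$ leaves the last two terms unchanged, and cannot decrease the two conditional entropies before them. Hence
$$I(Y;Z\mid U)\le I(\bar Y;\bar Z\mid U)+I(Y;Z)-I(\bar Y;\bar Z),$$
and Theorem 4.1 completes the proof. ∎

## Appendix E. Proof of Theorem 6.1: The Policy Guarantee

Let $\xi^2=I(Y;Z\mid R)+|\mathcal Z||\mathcal Y|/n$, and define
$$P^R(z,y)=P(z)\big[\mu(z)\mathsf Q_1(y)+(1-\mu(z))\mathsf Q_0(y)\big].$$
This matrix has nonnegative rank at most two. By (5), $D(P\|P^R)\le I(Y;Z\mid R)$.

Bounding the KL divergence by the $\chi^2$ divergence gives $\mathbb E\,D(\hat P\|P)\le|\mathcal Z||\mathcal Y|/n$. Consequently,
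$$\mathbb E\,D(\hat P\|P^R)=D(P\|P^R)+\mathbb E\,D(\hat P\|P)\le\xi^2.$$
By Markov's inequality, with probability at least $0.9$ both empirical divergences are $O(\xi^2)$ and the algorithm succeeds. We work on this event.

Let $\mathsf Q'_r$ be the law of $Y$ given $R_\psi=r$ under $\hat P$, and put
$$P^\psi(z,y)=\hat P(z)\big[\nu(z)\mathsf Q_1'(y)+(1-\nu(z))\mathsf Q_0'(y)\big].$$
By (5), Theorem 4.1 and Proposition 4.5,
$$D(\hat P\|P^\psi)\le2D(\hat P\|P^R)+1/n=O(\xi^2).$$
Pinsker's inequality gives $\|P^\psi-P^R\|_1+\|\hat P-P\|_1=O(\xi)$.

Sum $P^\psi-P^R$ over the set $\{y:\mathsf Q_1(y)>\mathsf Q_0(y)\}$, replace $\hat P(z)$ by $P(z)$, and divide by $\Delta$. This yields constants $c_0,c_1$, with $|c_1|\le1/\Delta$, such that
$$\mathbb E_z\,|\mu(z)-c_0-c_1\nu(z)|=O(\xi/\Delta).$$
Since $\pi(a\mid x)/\pi_b(a\mid x)\le\kappa$, every policy satisfies
$$V(\pi)=c_0+c_1\hat V(\pi)+O(\mathcal E).$$
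Likewise, $V(\pi_b)=c_0+c_1\hat V_b+O(\mathcal E)$.

One of $\pi_+,\pi_-$ maximizes $c_1\hat V$, and the other minimizes it. Therefore
$$c_1\big(\hat V(\pi_+)+\hat V(\pi_-)-2\hat V_b\big)=V_{\max}+V_{\min}-2V(\pi_b)+O(\mathcal E).$$
For a large enough constant $c$, the hypothesis makes the right side positive. The selection rule then identifies the sign of $c_1$ and returns the maximizer of $c_1\hat V$. That policy has return at least $V_{\max}-O(\mathcal E)$. ∎
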